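# Projection-Based Private Federated Learning on Compact Submanifolds Has Geometry-Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with an untrusted server, each client adds its own privacy noise and averaging is expected to remove it. We ask whether this happens on a compact submanifold, for the two projection-based aggregation rules of DP-RFedProj (Pautrel et al., 2026). In general it does not. The noise produces a deterministic drift that depends neither on the data nor on the number of clients, and we compute its leading term from the second fundamental form. We then determine its cost at a fixed privacy budget, where the existing error bound does not tend to zero. With $k$ clients per round, $T$ rounds and the best stepsize that keeps the local noise small, the mean squared gradient is $\Theta(k^{-1/2}+T^{-2/7})$. This holds for every nondegenerate, unclipped objective whose critical points avoid the zeros of the leading drift, with any number of local steps and under partial participation. On Stiefel and Grassmann manifolds the drift vanishes, yet the geometry still sets the rate. With one local step and enough clients, projected averaging attains $\Theta(T^{-1})$ on tall Stiefel manifolds, whereas the tangent-space rule attains only $\Theta(T^{-1/2})$.

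## 1 Introduction

### 1.1 Setting and motivation

Record-level privacy against a curious server requires every client to perturb its own gradients. Large cohorts make this affordable, because averaging $k$ independent perturbations divides their variance by $k$. The argument needs the perturbations to be centred when they reach the server.

DP-RFedProj (Pautrel et al., 2026) applies this protocol to parameters on a compact submanifold. Clients take noisy gradient steps and project onto the manifold after each one. The server either projects the mean of the returned points (ProjAvg) or retracts the mean of their tangent displacements (RLAvg). The noise is centred when it is drawn, but it passes through a nonlinear map before it is averaged.

This distortion is negligible if the noise level stays constant as the run gets longer. A fixed privacy budget, however, forces the noise to grow with the number of rounds. Large cohorts also call for stepsizes at which the noise of a single client is no longer small. We therefore ask:

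> *At a fixed budget, does privacy noise average out under projection-based aggregation? If not, what error remains?*

### 1.2 Related work

The closest work is Pautrel et al. (2026). They prove a privacy guarantee that does not involve the manifold, and one convergence bound for both rules. At a fixed budget, that bound has a floor independent of $k$ and $T$ (Section 2.3). The non-private analyses of Zhang et al. (2024) and Li and Hu (2026) do not address this regime. Huang et al. (2024) aggregate through inverse retractions, and Chang et al. (2026) release tangent gradients.

In Euclidean space, Glasgow et al. (2022) characterise a bias of local SGD that survives infinitely many clients. It comes from the loss, and disappears for linear losses or a single local step. The drift studied here persists in both cases. Fan et al. (2019) use symmetry to show that averaged eigenspace projectors are unbiased, an idea we reuse in Proposition 3(a). Kim and Fan (2026) study the bias of private gradients under matrix orthogonalisation. They correct it with data-free Gaussian probes, and Corollary 7 follows the same principle.

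Derivatives of curvature also enter the bias of empirical Fréchet means (Pennec, 2019) and other small-noise expansions on submanifolds (Rawal, 2026; Levada, 2026). To our knowledge, no lower bound was known for private ProjAvg or RLAvg, and no result separated their rates.

**Table 1.** Mean squared gradient at a fixed budget, with one local step, inactive clipping, $k\ge T^2$ and the best constant stepsize.

| Parameter space | Rule | Error | Reference |
|---|---|---|---|
| Any compact submanifold | either | $O(1)$ | Pautrel et al. (2026) |
| Stiefel $\mathrm{St}(N,p)$, $N\ge p+2$ | ProjAvg | $\Theta(T^{-1})$ | Theorem 8(a) |
| Stiefel or Grassmann | RLAvg | $\Theta(T^{-1/2})$ | Theorem 8(b) |
| Grassmann $\mathrm{Gr}(N,p)$, $N\ne2p$ | ProjAvg | $\Theta(T^{-1/2})$ | Theorem 8(b) |
| Non-round ellipsoid, worst case | either | $\Theta(T^{-2/7})$ | Theorem 8(c) |

### 1.3 Contributions

- **A formula for the noise drift.** We compute its leading term in any codimension and for any number of local steps. Among convex hypersurfaces, this term vanishes identically only on round spheres.
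- **A sharp rate at a fixed budget.** We prove an upper bound on every compact submanifold. Where the leading drift is non-zero at the critical points, we match it from below for each objective and each small stepsize.
- **A correction with no privacy cost.** The server can cancel the drift by simulating clients that hold no data.
- **Polynomial separations.** We prove the three rates of Table 1 with no restriction on the stepsize.

Section 2 sets the notation, Section 3 describes the drift, Section 4 states the rates and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Background

### 2.1 Riemannian geometry

Let $\mathcal M$ be a compact smooth submanifold without boundary, of dimension $d\ge1$, in a Euclidean space $\mathcal E$ of dimension $D$. We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$ and $\Pi$ for a measurable choice of nearest point in $\mathcal M$.

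For some $\gamma>0$, the map $\Pi$ is smooth on the closed tube of radius $2\gamma$. It satisfies $\Pi'(x)=P_x$, and $\Pi(x+\mathbf n)=x$ for normal vectors with $\|\mathbf n\|\le\gamma$. Since $\Pi$ is bounded, its Taylor estimates hold globally. If $\operatorname{dist}(w,\mathcal M)\le\gamma$, then for every $\zeta\in\mathcal E$ and every choice of nearest point,

$$\|\Pi(w+\zeta)-\Pi(w)\|\lesssim\|\zeta\|,\qquad \|\Pi(w+\zeta)-\Pi(w)-\Pi'(w)\zeta\|\lesssim\|\zeta\|^2. \tag{1}$$

Any function $h$ with Lipschitz gradient on $\operatorname{conv}(\mathcal M)$ satisfies

$$h(y)-h(x)=\langle\operatorname{grad}h(x),y-x\rangle+O(\|y-x\|^2),\qquad x,y\in\mathcal M. \tag{2}$$

Let $\mathrm{II}$ be the second fundamental form and $H=\operatorname{tr}\mathrm{II}$ the mean curvature vector. With $\nabla^\perp$ the normal connection and $(e_j)$ an orthonormal tangent basis, define a tangent field $W$ by

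$$\langle W,u\rangle=\sum_j\big\langle\mathrm{II}(u,e_j),\nabla^\perp_{e_j}H\big\rangle .$$

**Examples.** The Stiefel manifold is $\mathrm{St}(N,p)=\{X\in\mathbb R^{N\times p}:X^\top X=I\}$. The Grassmann manifold $\mathrm{Gr}(N,p)$ is the set of rank-$p$ orthogonal projectors among symmetric $N\times N$ matrices. The ellipsoid $\{x:x^\top\Sigma x=1\}$, with $\Sigma\succ0$, is the constraint set of a generalised eigenvector problem.

### 2.2 Federated learning at a fixed privacy budget

There are $n$ clients with empirical risks $f_i$, and the objective is $F=\frac1n\sum_i f_i$. Per-sample Riemannian gradients are clipped to norm $C$. Let $g_i$ be their mean over the records of client $i$, and let $\bar g=\frac1n\sum_i g_i$. The clipping bias is $\beta=\sup_{\mathcal M}\|\bar g-\operatorname{grad}F\|$.

We study DP-RFedProj with Riemannian SGD as local optimiser. In round $t$ the server samples $k$ clients uniformly without replacement. Each starts from $x^0=x_t$ and computes

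$$x^{j+1}=\Pi\big(x^j-\eta\,\hat g_j(x^j)-\eta\sigma P_{x^j}\xi_j\big),\qquad 0\le j<\tau . \tag{3}$$

Here $\hat g_j$ is the mean clipped gradient on a fresh uniform minibatch, and the $\xi_j$ are independent standard Gaussian vectors in $\mathcal E$. With $y_t$ the mean of the $k$ final iterates, the server sets

$$x_{t+1}=\Pi(w_t),\qquad w_t=\begin{cases}y_t&\text{(ProjAvg)},\\ x_t+P_{x_t}(y_t-x_t)&\text{(RLAvg)}.\end{cases}$$

We use the error criterion of Pautrel et al.,

$$\mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\|\operatorname{grad}F(x_t)\|^2 .$$

**Calibration.** A fixed budget means that

$$\sigma=\nu\sqrt{T\tau} \tag{4}$$

for a given $\nu$. Indeed, let $m$ be the smallest dataset size and take $\nu=2C/(m\mu)$. With batches of size $m$, the transcript is then $\mu$-GDP in the sense of Dong et al. (2022). For smaller batches, the same calibration holds to leading order (Pautrel et al., 2026, Sections 4.2–4.3).

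We write

$$\alpha=\eta\tau,\qquad S=\alpha T,\qquad s=\eta\sigma,\qquad v=\tau s^2=\frac{\nu^2S^2}{T}.$$

Thus $S$ is the sum of all stepsizes, and $v$ is the variance per coordinate that one client injects in one round.

### 2.3 Limitations of the existing guarantee

The bound of Pautrel et al. (2026, Section 5.3) contains a term of order $1/S$ and a remainder proportional to $\alpha^2$. The coefficient of that remainder, given in their Appendix B, is at least of order $\sigma^4D^2$. Under (4), the remainder is therefore at least of order $(\nu^2\tau DS)^2$. The two terms sum to at least order $(\nu^2\tau D)^{2/3}$, whatever $k$, $T$ and the stepsize. Their bound thus leaves open whether the error can tend to zero at a fixed budget.

## 3 The Noise Drift of Projection-Based Aggregation

**Definition 1 (Noise drift).** Let $z^0=x,\dots,z^\tau$ follow (3) with all gradients set to zero. The *noise drift* is
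$$b(x)=P_x(\mathbb Ez^\tau-x).$$

If $b(x)\neq0$, both rules move the model away from $x$, even with a constant loss and infinitely many clients.

**Theorem 2 (Leading term).** Uniformly in $x\in\mathcal M$, $\tau\ge1$ and $v\le1$,

$$b(x)=v^2V_\tau(x)+O(v^3),$$

where

$$V_\tau=-\frac{\tau+1}{16\tau}\big(4W+\operatorname{grad}\|H\|^2\big)-\frac1{4\tau}\operatorname{grad}\|\mathrm{II}\|^2 . \tag{5}$$

On a plane curve with curvature $\kappa$, this reads $V_\tau=-\frac{3\tau+7}{16\tau}\operatorname{grad}\kappa^2$. The noise then acts as a penalty on curvature.

As $\tau\to\infty$, only the bracket in (5) remains. Submanifolds on which it vanishes are known as *biconservative* (see Fetcu and Oniciuc, 2020). Part (c) below uses Simons' identity, a standard tool for rigidity results in that literature (see Andronic and Kayhan, 2024).

**Proposition 3 (Where the drift vanishes).** Let $\tau\ge1$.

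(a) On Stiefel and Grassmann manifolds, $b\equiv0$ at every noise level.

(b) On the ellipsoid $x^\top\Sigma x=1$, we have $V_\tau(x)=0$ if and only if $x$ is an eigenvector of $\Sigma$.

(c) If $\mathcal M$ is the boundary of a convex body, then $V_\tau\equiv0$ if and only if $\mathcal M$ is a round sphere.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Regularity and budget).** The per-sample ambient gradients are bounded by $G$ on $\mathcal M$ and are $\ell$-Lipschitz on $\operatorname{conv}(\mathcal M)$. The noise follows (4), with $0<\nu\le1$ and $T\ge4C^2/\nu^2$.

This is assumed throughout. No heterogeneity assumption is needed, because the privacy noise dominates the clipped gradients.

**Assumption 2 (Nondegenerate instance).** The objective $F$ is $C^2$ and its critical points on $\mathcal M$ are nondegenerate. Their set $Z$ does not contain $x_0$, and $\|V_\tau\|\ge V_{\min}>0$ on $Z$. Moreover, $\beta=0$.

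Such instances exist on every connected $\mathcal M$ with $V_\tau\not\equiv0$. To build one, compose a Morse function with a diffeomorphism that moves its finitely many critical points into $\{V_\tau\ne0\}$, then rescale so that clipping is inactive. On an ellipsoid, every unclipped linear objective whose coefficient vector is not an eigenvector of $\Sigma$ qualifies, from any non-critical start.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $\mathcal M,C,G,\ell$. In lower bounds they may also depend on $F,x_0,V_{\min}$. The same convention applies to $v_0$ and $K$. None depends on $n,k,\tau,T,\nu,\eta$, on the batch size or on how the data are split.

### 4.2 Main results

Set $\omega=\sqrt v$ if $\tau\ge2$, and $\omega=\alpha$ if $\tau=1$. Under Assumption 1, $\omega\lesssim\sqrt v$ in both cases.

**Theorem 4 (Upper bound).** There is $v_0>0$ such that, for both rules and every stepsize with $v\le v_0$,

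$$\mathrm{Err}\lesssim\frac1S+\frac{\nu^2S}{k}+\omega^2+\frac{\sup_x\|b(x)\|^2}{\alpha^2}+\beta^2 .$$

By Theorem 2, the drift term is at most of order $v^4/\alpha^2=\nu^8S^6/T^2$. The next result shows that this order is attained.

**Theorem 5 (Exact order of the error).** Under Assumption 2, there are $v_0,K>0$ with the following property. For both rules, every $T\ge K\nu^{-10}$, every $k\le n$ and every stepsize with $v\le v_0$,

$$\mathrm{Err}\asymp\min\Big\{1,\ \frac1S+\frac{\nu^2S}{k}+\frac{\nu^8S^6}{T^2}\Big\}.$$

**Corollary 6 (Tuned rate).** On every compact submanifold, for $T\ge K\nu^{-2}$,

$$\inf_{\eta:\,v\le v_0}\mathrm{Err}\lesssim\frac{\nu}{\sqrt k}+\Big(\frac{\nu^2}{T}\Big)^{1/3}+\Big(\frac{\nu^4}{T}\Big)^{2/7}+\beta^2 . \tag{6}$$

Under the hypotheses of Theorem 5,

$$\inf_{\eta:\,v\le v_0}\mathrm{Err}\asymp\frac{\nu}{\sqrt k}+\Big(\frac{\nu^4}{T}\Big)^{2/7}. \tag{7}$$

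*Proof.* Apply Theorem 4 with $S=\min\{\sqrt k/\nu,\ (T/\nu^2)^{1/3},\ (T/\nu^4)^{2/7}\}$, for which $v\le(\nu^2/T)^{1/3}\le v_0$. This gives (6). When $T\ge\nu^{-10}$, the third term of (6) dominates the second. The lower bound follows by minimising the expression in Theorem 5 over $S$. ∎

**Interpretation.** Fix $\nu$.

1. *Clients saturate.* In (7), a cohort larger than $T^{4/7}$ no longer improves the order of the error. Reaching order $k^{-1/2}$ takes order $k^{7/4}$ rounds.
2. *Curvature dominates client drift.* The term $(\nu^2/T)^{1/3}$ is the usual Euclidean term for local SGD (Koloskova et al., 2020), evaluated under (4). The geometric term decays more slowly, and is present even when $\tau=1$.
3. *The fixed budget makes the effect visible.* The drift term has order $\alpha^6\sigma^8/\tau^4$. With constant $\sigma$ and $\alpha\asymp T^{-1/2}$, it is only $O(T^{-3})$.

Since the drift does not depend on the data, the server can estimate it by itself.

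**Corollary 7 (Drift correction).** Let the server simulate $k$ independent zero-gradient trajectories from $x_t$, with mean endpoint $y_t^\circ$, and set

$$x_{t+1}=\Pi\big(x_t+P_{x_t}(y_t-y_t^\circ)\big).$$

The privacy guarantee is unchanged, and (6) holds without the term $(\nu^4/T)^{2/7}$.

For a single local step, we can also remove the restriction $v\le v_0$.

**Theorem 8 (Arbitrary stepsizes).** Let $\tau=1$, $\beta=0$, $\operatorname{grad}F(x_0)\ne0$ and $T\ge K\nu^{-10}$. Write $\mathrm{Err}^\star=\inf_{\eta>0}\mathrm{Err}$.

(a) For ProjAvg on $\mathrm{St}(N,p)$ with $N\ge p+2$,
$$\frac1T\lesssim\mathrm{Err}^\star\lesssim\frac\nu{\sqrt k}+\frac1{\nu^2T}.$$

(b) Consider RLAvg on a Stiefel or Grassmann manifold, or ProjAvg on $\mathrm{Gr}(N,p)$ with $N\ne2p$. For every $k\ge T$,
$$\mathrm{Err}^\star\asymp\frac{\nu}{\sqrt T}.$$

(c) On every non-round ellipsoid there is a linear objective such that, for both rules and every $k\ge K$,
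$$\mathrm{Err}^\star\asymp\frac\nu{\sqrt k}+\Big(\frac{\nu^4}T\Big)^{2/7}.$$

The condition in (a) holds for the Stiefel factor of all three SPDNet models of Pautrel et al.

### 4.3 Outline of the proofs

**Step 1: comparison with a client without data.** One round spends a small share of the budget, so a client's trajectory is close in law to a zero-gradient one. A change of measure splits its mean displacement into the drift and a gradient step (Lemma 9).

**Step 2: expansion around the mean submission.** We expand the server's projection at $\mathbb Ew_t$, so that the fluctuation terms carry a factor $1/k$ (Lemma 10). Applying the result to $F$ gives Theorem 4.

**Step 3: test functions.** Three further functions isolate the three terms of Theorem 5.

For Theorem 8, large noise shrinks the response of a submission to the gradient. On Stiefel manifolds the mean submission shrinks by a comparable factor, and the scale-invariant projection in ProjAvg undoes both. The cases in (b) have no such cancellation, so the expected step is $O(T^{-1/2})$ at any stepsize.

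## 5 Conclusion

Privacy noise leaves a deterministic drift in projection-based aggregation. At a fixed budget, this drift sets the exponent $2/7$. Where symmetry cancels it, the choice of rule can still change the rate polynomially.

These results have three limitations.

- The lower bounds concern these two rules, constant stepsizes and the averaged criterion $\mathrm{Err}$. They are not minimax bounds. Averaging single-step gradients avoids the drift, and variance reduction improves the dependence on $k$ in Euclidean space (Lowy et al., 2023).
- Outside the cases of Theorem 8, the lower bounds cover only stepsizes with $v\le v_0$.
- The constants depend on the manifold, and the threshold $T\gtrsim\nu^{-10}$ is large when clients hold many records. The results are most relevant to large cohorts with small datasets. They are consistent with the agreement between the rules that Pautrel et al. observe with at most 50 clients.

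We leave open whether a non-convex closed hypersurface can have $V_\tau\equiv0$.

## Appendix A. Proofs for the noise drift

### A.1 Proof of Theorem 2

**One projection.** Near $x$, write $\mathcal M$ as the graph $\{x+q+\psi(q):q\in T_x\mathcal M\}$, where

$$\psi(q)=\tfrac12\mathrm{II}(q,q)+\tfrac16\nabla\mathrm{II}(q,q,q)+O(\|q\|^4).$$

The tensor $\nabla\mathrm{II}$ is fully symmetric by the Codazzi equation. For small tangent $u$, the coordinate $q$ of $\Pi(x+u)$ solves $q+\nabla(\frac12\|\psi\|^2)(q)=u$. Hence

$$q=u-\tfrac18\nabla_u\|\mathrm{II}(u,u)\|^2-\tfrac1{12}\nabla_u\big\langle\mathrm{II}(u,u),\nabla\mathrm{II}(u,u,u)\big\rangle+O(\|u\|^5). \tag{8}$$

In particular, $\Pi(x+u)$ agrees with the exponential map to second order (Absil and Malick, 2012).

**One noisy step.** For smooth $\varphi$, put $Q\varphi(x)=\mathbb E\varphi(\Pi(x-sP_x\xi))$. The function $u\mapsto\varphi(\Pi(x+u))$ is bounded, and smooth near $0$. It therefore differs from its Taylor polynomial of degree five by $O(\|u\|^6)$ for all $u$, uniformly in $x$. Odd Gaussian moments vanish, so

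$$Q\varphi=\varphi+\tfrac{s^2}2\Delta\varphi+s^4L\varphi+O(s^6). \tag{9}$$

Here $\Delta$ is the Laplace–Beltrami operator. The smooth function $L\varphi$ is the standard Gaussian mean of the quartic Taylor term.

Let $\iota:\mathcal M\to\mathcal E$ be the inclusion. By (8) and Wick's formula, with $u$ standard Gaussian in $T_x\mathcal M$,

$$\begin{aligned}-12\langle L\iota,e_i\rangle&=\mathbb E\Big[2\big\langle\mathrm{II}(e_i,u),\nabla\mathrm{II}(u,u,u)\big\rangle+3\big\langle\mathrm{II}(u,u),\nabla\mathrm{II}(e_i,u,u)\big\rangle\Big]\\&=6\langle W,e_i\rangle+3\langle H,\nabla_{e_i}^\perp H\rangle+6\langle\mathrm{II},\nabla_{e_i}\mathrm{II}\rangle .\end{aligned}$$

Writing $U=4W+\operatorname{grad}\|H\|^2$, we obtain

$$P_xL\iota=-\tfrac18U-\tfrac14\operatorname{grad}\|\mathrm{II}\|^2. \tag{10}$$

**Several steps.** Set

$$\varphi_j=\iota+\tfrac{js^2}2\Delta\iota+s^4\Big(jL\iota+\tfrac{j(j-1)}8\Delta^2\iota\Big).$$

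Applying (9) to $\iota$, $\Delta\iota$, $L\iota$ and $\Delta^2\iota$ gives $Q\varphi_j-\varphi_{j+1}=O((j+1)^2s^6)$. Since $Q$ does not increase the supremum norm,

$$\mathbb Ez^\tau=Q^\tau\iota(x)=\varphi_\tau(x)+O(v^3).$$

The vector $\Delta\iota=H$ is normal. Let $A_{\mathbf n}$ be the shape operator in the normal direction $\mathbf n$. The Weingarten and Codazzi equations give

$$P_x\Delta H=-\operatorname{div}A_H-W,\qquad \operatorname{div}A_H=W+\tfrac12\operatorname{grad}\|H\|^2 .$$

Thus $P_x\Delta^2\iota=-U/2$. Together with (10),

$$b=-s^4\Big[\Big(\frac\tau8+\frac{\tau(\tau-1)}{16}\Big)U+\frac\tau4\operatorname{grad}\|\mathrm{II}\|^2\Big]+O(v^3).$$

This is (5), because $v^2=\tau^2s^4$. ∎

### A.2 Proof of Proposition 3

**(a)** Let $\xi$ be tangent at $X$. On the Stiefel manifold, $(X+\xi)^\top(X+\xi)=I+\xi^\top\xi$ is invertible. On the Grassmann manifold, $X+\xi$ has $p$ eigenvalues at least $1$ and the others at most $0$. In both cases the nearest point to $X+\xi$ is unique.

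It follows that $b(X)$ is fixed by every linear isometry preserving $\mathcal M$ and $X$. On the Grassmann manifold, conjugation by $2X-I$ acts as $-1$ on the tangent space, so $b(X)=0$.

On the Stiefel manifold, tangent vectors have the form $X\Omega+X_\perp Y$ with $\Omega$ skew. The isometries fixing $X$ include $(\Omega,Y)\mapsto(O\Omega O^\top,O'YO^\top)$ for orthogonal $O,O'$. Taking $O=I$ and $O'=-I$ forces $Y=0$. Taking diagonal sign matrices $O$ forces $\Omega=0$.

For (b) and (c), let $A\succeq0$ be the shape operator for the inner normal, and identify $H$ with $\operatorname{tr}A$. Formula (5) becomes

$$-8\tau V_\tau=(\tau+1)(2A+HI)\nabla H+2\nabla\|A\|^2 . \tag{11}$$

**(b)** Put $\mathbf n=\Sigma x/\|\Sigma x\|$ and $a=P_x\Sigma\mathbf n/\|\Sigma x\|$. Substituting $x+q-\psi(q)\mathbf n$ into the equation of the ellipsoid gives

$$\psi(q)=\tfrac12\langle Aq,q\rangle(1-\langle a,q\rangle)+O(\|q\|^4),\qquad A\succ0 .$$

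Therefore $\nabla_lA_{ij}=-(A_{ij}a_l+A_{il}a_j+A_{jl}a_i)$, and (11) yields

$$8\tau V_\tau=\Big[(\tau+1)(2A+HI)^2+4\|A\|^2I+8A^2\Big]a .$$

The bracket is positive definite. Finally, $a=0$ exactly when $\mathbf n$, equivalently $x$, is an eigenvector of $\Sigma$.

**(c)** On a round sphere, (11) vanishes. Conversely, suppose that $V_\tau\equiv0$. We use $\operatorname{div}A=\nabla H$ and Simons' identity

$$\tfrac12\Delta\|A\|^2=\langle A,\nabla^2H\rangle+\|\nabla A\|^2+\sum_{i<j}\kappa_i\kappa_j(\kappa_i-\kappa_j)^2,$$

where the $\kappa_i\ge0$ are the principal curvatures. Taking the divergence of (11) and dropping nonnegative terms gives

$$\big\langle(2\tau+6)A+(\tau+1)HI,\ \nabla^2H\big\rangle\le0 .$$

Divide by $H$ on the nonempty set $\{H>0\}$. Since $0\preceq A/H\preceq I$, the resulting operator is uniformly elliptic with bounded coefficients.

If $H$ had a zero, some ball in $\{H>0\}$ would touch the zero set. Hopf's boundary lemma would then give $\nabla H\ne0$ at a minimum of $H$, which is impossible. So $H>0$ everywhere, and $H$ is constant by the strong maximum principle. By Alexandrov's theorem, a closed connected embedded hypersurface of constant mean curvature is a round sphere. ∎

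## Appendix B. Proofs for the convergence analysis

We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random vector and $\operatorname{Var}$ for the trace of its covariance. Set

$$\theta=\frac{C\sqrt\tau}{\sigma}=\frac{C}{\nu\sqrt T}\le\frac12,\qquad\text{so that}\qquad C\alpha=\theta\sqrt v .$$

In statements about one round, expectations are conditional on $x_t=x$. We abbreviate $y_t,w_t,x_{t+1}$ to $y,w,x_+$.

### B.1 One client

**Lemma 9.** The trajectory (3) of any client $i$ satisfies the following.

(a) For every stepsize, $\|\mathbb Ex^\tau-\mathbb Ez^\tau\|\lesssim\theta$.

(b) If $v\le1$, then $\|x^\tau-x\|_{L^4}\lesssim\sqrt v$ and
$$\mathbb Ex^\tau-\mathbb Ez^\tau=-\alpha g_i(x)+O(\alpha\sqrt v).$$
If $v$ is small enough, then also $\operatorname{Var}(P_xx^\tau)\ge v/16$.

(c) If $\tau=1$, then for every stepsize
$$\mathbb Ex^1-\mathbb Ez^1=-\alpha Jg_i(x)+O\big(\theta^2\min\{1,v\}\big),\qquad Jg:=-s^{-1}\mathbb E\big[z^1\langle g,\xi_0\rangle\big].$$
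For $v\le1$ and tangent $g$, we have $Jg=g+O(\sqrt v\|g\|)$.

*Proof.* We condition on the minibatches and average over them at the end. Each $\hat g_j$ is then a fixed tangent field of norm at most $C$. It is Lipschitz, uniformly in the data, because clipping is nonexpansive.

*Moments.* Let $v\le1$. By (1),

$$x^{j+1}-x^j=-\eta\hat g_j(x^j)-sP_{x^j}\xi_j+O(\eta^2C^2+s^2\|\xi_j\|^2).$$

The remainders sum to $O(v)$ in $L^4$, and the gradient terms sum to at most $C\alpha\le\sqrt v/2$. Burkholder's inequality gives $\|x^j-x\|_{L^4}\lesssim\sqrt v$ for all $j\le\tau$.

Since $x\mapsto P_x$ is Lipschitz, the martingale $s\sum_j(P_{x^j}-P_x)\xi_j$ has $L^2$ norm $O(v)$. Thus

$$x^\tau-x=-s\sum_jP_x\xi_j-\eta\sum_j\hat g_j(x^j)+O_{L^2}(v).$$

The standard deviation of $P_xx^\tau$ is therefore at least $\sqrt{dv}-\sqrt v/2-O(v)$. This is at least $\sqrt v/4$ for small $v$. With zero gradients, the same expansion reads

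$$z^\tau=x-s\sum_jP_x\xi_j+R,\qquad\|R\|_{L^2}\lesssim v . \tag{12}$$

*Change of measure.* For any stepsize, $(x^j)$ is the zero-gradient trajectory driven by the shifted noises $\xi_j+\hat g_j(x^j)/\sigma$. Their joint density with respect to the standard Gaussian law is

$$\Lambda=\prod_j\exp\Big(\frac{\langle\hat g_j(z^j),\xi_j\rangle}\sigma-\frac{\|\hat g_j(z^j)\|^2}{2\sigma^2}\Big).$$

Successive conditioning gives $\mathbb E\Lambda^2\le e^{\theta^2}$, so $\|\Lambda-1\|_{L^2}\le2\theta$. Since

$$\mathbb Ex^\tau-\mathbb Ez^\tau=\mathbb E[(\Lambda-1)z^\tau]$$

and $\mathcal M$ is bounded, (a) follows.

For (b), insert (12) and use $\mathbb E[\Lambda\xi_j]=\mathbb E\hat g_j(x^j)/\sigma$:

$$\mathbb Ex^\tau-\mathbb Ez^\tau=-\eta\sum_jP_x\mathbb E\hat g_j(x^j)+\mathbb E[(\Lambda-1)R].$$

The last term is $O(\theta v)=O(\alpha\sqrt v)$. Replacing each $\hat g_j(x^j)$ by $\hat g_j(x)$ also costs $O(\alpha\sqrt v)$.

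For (c), write $\Lambda=1+\langle\hat g_0(x),\xi_0\rangle/\sigma+\Lambda_2$. The variable $\Lambda_2$ is orthogonal to affine functions of $\xi_0$, and

$$\mathbb E\Lambda_2^2\le e^{\theta^2}-1-\theta^2\le\theta^4 .$$

The linear term contributes $-\alpha J\hat g_0(x)$. The remainder $\mathbb E[\Lambda_2z^1]$ is always $O(\theta^2)$. If $v\le1$, it equals $\mathbb E[\Lambda_2R]=O(\theta^2v)$. Finally, (12) gives $Jg=g-s^{-1}\mathbb E[R\langle g,\xi_0\rangle]$, which proves the last claim. ∎

### B.2 One round

For every stepsize,

$$\|y-\mathbb Ey\|_{L^4}\lesssim\sqrt{\min\{1,v\}/k}. \tag{13}$$

To see this, condition on the sampled cohort. The deviation of $y$ from its conditional mean is an average of $k$ independent centred vectors. The conditional mean is itself a sample mean without replacement. In each coordinate, its centred fourth moment is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4). The Marcinkiewicz–Zygmund inequality bounds both parts, since $\|x^\tau-x\|_{L^4}\lesssim\min\{1,\sqrt v\}$.

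**Lemma 10.** Let $v\le v_0$ with $v_0$ small, and put $u=P_x(\mathbb Ey-x)$. Then $\|u\|\lesssim\sqrt v$ and

$$u=b(x)-\alpha\bar g(x)+O\big(\alpha\sqrt v\|\bar g(x)\|+\alpha\omega\big). \tag{14}$$

For both rules,

$$\mathbb Ex_+-x=u+O\big(\sqrt v\|u\|+v/k\big), \tag{15}$$

$$v/k\lesssim\mathbb E\|x_+-x\|^2\lesssim\|u\|^2+v/k,\qquad\mathbb E\|x_+-x\|^4\lesssim\|u\|^4+v^2/k^2 . \tag{16}$$

*Proof.* Averaging Lemma 9(b) or (c) over the clients gives (14). By Lemma 9(b), we can write $\bar w:=\mathbb Ew=x+\mathbf n+u$, where $\mathbf n$ is normal and $\|\mathbf n\|,\|u\|\lesssim\sqrt v$.

At both $x+\mathbf n$ and $\bar w$, we have $\Pi'=P_x+O(\sqrt v)$. Apply (1) at these two points, with $\zeta=w-\bar w$:

$$\Pi(\bar w)=x+u+O(\sqrt v\|u\|),\qquad x_+=\Pi(\bar w)+\Pi'(\bar w)\zeta+O(\|\zeta\|^2).$$

Also $\|x_+-\Pi(\bar w)\|\lesssim\|\zeta\|$. With (13), these estimates give (15) and the upper bounds in (16).

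Conditioning on the cohort and using Lemma 9(b) gives $\mathbb E\|P_x\zeta\|^2\ge v/(16k)$. Therefore

$$\operatorname{Var}(x_+)^{1/2}\ge\big(\tfrac14-O(\sqrt v)\big)\sqrt{v/k},$$

which proves the lower bound in (16). ∎

**Lemma 11 (Slow start).** Let $\operatorname{grad}F(x_0)\ne0$. Suppose that $\|\mathbb Ex_+-x\|+\mathbb E\|x_+-x\|^2\le\delta$ at every $x$. Then
$$\mathrm{Err}\gtrsim\min\{1,1/(T\delta)\}.$$

*Proof.* Choose a smooth bump function $h$ with $h(x_0)=1$ and $0\le h\lesssim\|\operatorname{grad}F\|^2$. By (2), $\mathbb Eh(x_t)\ge1-K_1t\delta$ for a constant $K_1$. This is at least $1/2$ for at least $\min\{T,1/(2K_1\delta)\}$ indices $t<T$. ∎

### B.3 Proof of Theorem 4 and Corollary 7

By (14), $u=-\alpha(\operatorname{grad}F(x)+\varepsilon)$, with

$$\|\varepsilon\|\lesssim\sqrt v\|\operatorname{grad}F(x)\|+\beta+\omega+\|b(x)\|/\alpha .$$

Apply (2) to $F$ and insert (15) and (16). Since $\alpha\lesssim\sqrt v\le\sqrt{v_0}$, Young's inequality gives, for small $v_0$,

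$$\mathbb EF(x_+)\le F(x)-\frac\alpha2\|\operatorname{grad}F(x)\|^2+O\Big(\alpha\beta^2+\alpha\omega^2+\frac{\|b(x)\|^2}\alpha+\frac vk\Big).$$

Sum over the rounds and divide by $\alpha T/2$. As $v/(\alpha k)=\nu^2S/k$, this proves Theorem 4.

For the corrected rule, the mean tangent displacement is $u-b(x)$, and $y^\circ$ also satisfies (13). The same argument therefore applies with $b$ replaced by $0$. Take $S=\min\{\sqrt k/\nu,(T/\nu^2)^{1/3}\}$. The simulation uses only $x_t$ and fresh randomness, so it is post-processing. ∎

### B.4 Proof of Theorem 5

Put

$$\lambda=\frac{v^2}\alpha=\frac{\nu^4S^3}T,\qquad\rho=\frac v{\alpha k}=\frac{\nu^2S}k .$$

We must show that $\mathrm{Err}\asymp\min\{1,S^{-1}+\rho+\lambda^2\}$. The assumption on $T$ gives

$$v=(\nu^{10}T)^{-1/7}\,(S^{-1})^{4/7}(\lambda^2)^{3/7}\le K^{-1/7}\big(S^{-1}+\lambda^2\big). \tag{17}$$

The upper bound follows from (17), Theorems 2 and 4, and $\mathrm{Err}\le G^2$.

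For the lower bound, let $r(x)=\operatorname{dist}(x,Z)$ and $\bar r^2=\frac1T\sum_{t<T}\mathbb Er(x_t)^2$. Nondegeneracy gives $\|\operatorname{grad}F\|\asymp r$, so $\mathrm{Err}\asymp\bar r^2$. We may assume that $\bar r$ is below a small constant, since otherwise there is nothing to prove.

For smooth $h$, write $\mathcal Dh(x)=(\mathbb Eh(x_+)-h(x))/\alpha$. Telescoping gives

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal Dh(x_t)=O(1/S). \tag{18}$$

By (14) and Theorem 2,

$$u/\alpha=-\operatorname{grad}F+\lambda V_\tau+O(\sqrt v+v\lambda). \tag{19}$$

**The initial transient.** By Lemma 10, we can apply Lemma 11 with $\delta\lesssim\alpha(1+\lambda+\rho)$. Hence

$$\mathrm{Err}\gtrsim\min\Big\{1,\frac1{S(1+\lambda+\rho)}\Big\}. \tag{20}$$

If $S\le1$, then $\lambda,\rho\le1$ and (20) finishes the proof. Assume from now on that $S>1$.

**The drift.** Choose a smooth $h$ with $\operatorname{grad}h=V_\tau$ on the finite set $Z$. The fields $V_\tau$ are bounded in $C^1$ uniformly in $\tau$, so

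$$\langle\operatorname{grad}h,V_\tau\rangle\ge V_{\min}^2-O(r).$$

By (2), Lemma 10 and (19),

$$\mathcal Dh\ge\lambda\big(V_{\min}^2-O(r+\sqrt v)\big)-O(r+\sqrt v+\rho).$$

Average along the trajectory and use (18). Since $\bar r$ and $v$ are small,

$$\lambda\lesssim S^{-1}+\bar r+\sqrt v+\rho . \tag{21}$$

**The variance.** Choose a smooth, compactly supported $h$ on $\mathcal E$ that equals $\|\cdot-x_\star\|^2$ near each $x_\star\in Z$. Then $\|\nabla h\|\lesssim r$. For a large constant $K_1$ and all $x,x'\in\mathcal M$,

$$h(x')-h(x)\ge\langle\nabla h(x),x'-x\rangle+\big(1-K_1r(x)\big)\|x'-x\|^2-K_1\|x'-x\|^4 .$$

Indeed, the quadratic expansion is exact when $r(x)$ and $\|x'-x\|$ are both small. Otherwise, one of the two terms containing $K_1$ absorbs the Taylor remainder.

Take $x'=x_+$ and apply Lemma 10. Using $\|u\|^4\lesssim v\|u\|$ and $\|u\|/\alpha\lesssim r+\lambda+\sqrt v$, we find $c>0$ such that

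$$\mathcal Dh\ge c\rho-O\big((r+v)(r+\lambda+\sqrt v+\rho)\big).$$

Average, use (18) and absorb the small multiple of $\rho$:

$$\rho\lesssim S^{-1}+\bar r^2+v+(\bar r+v)\lambda . \tag{22}$$

**Conclusion.** Inserting (22) into (21) gives $\lambda\lesssim S^{-1}+\bar r+\sqrt v$. Returning to (22),

$$\rho+\lambda^2\lesssim S^{-1}+\bar r^2+v\lesssim1 .$$

Now (20) gives $S^{-1}\lesssim\mathrm{Err}$, so

$$S^{-1}+\rho+\lambda^2\lesssim\mathrm{Err}+v .$$

By (17), the term $v$ can be absorbed into the left-hand side once $K$ is large. ∎

## Appendix C. Proof of Theorem 8

Here $\tau=1$, so $v=s^2$. We write $\xi$ for a standard Gaussian vector in the current tangent space.

### C.1 Projected averaging on the Stiefel manifold

The lower bound is the term $t=0$ of $\mathrm{Err}$. For the upper bound, we start from

$$z^1=(X-s\xi)(I+s^2\xi^\top\xi)^{-1/2}.$$

The law of $\xi$ is symmetric, and that of $\xi^\top\xi$ is invariant under orthogonal conjugation. Hence

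$$\mathbb Ez^1=aX,\qquad a=\tfrac1p\,\mathbb E\operatorname{tr}(I+s^2\xi^\top\xi)^{-1/2},\qquad Jg=\mathbb E\big[\xi(I+s^2\xi^\top\xi)^{-1/2}\langle g,\xi\rangle\big].$$

**The mean shrinks by $a\asymp(1+s)^{-1}$.** Jensen's inequality gives $a\ge(1+s^2d)^{-1/2}$. Also $a\le\min\{1,s^{-1}\mathbb E\,\sigma_{\min}(\xi)^{-1}\}$, where $\sigma_{\min}$ is the least singular value. It remains to show that this expectation is finite.

For a unit vector $q\in\mathbb R^p$, the vector $\xi q$ is Gaussian on $(Xq)^\perp$. This space has dimension $N-1$, and the covariance on it is at least $I/2$. A union bound over a $\delta$-net of $O(\delta^{1-p})$ unit vectors gives, for $\delta\le1$,

$$\Pr\big(\sigma_{\min}(\xi)\le\delta,\ \|\xi\|\le1\big)\lesssim\delta^{N-p}\le\delta^2 .$$

The norm and direction of $\xi$ are independent, so $\Pr(\sigma_{\min}(\xi/\|\xi\|)\le\delta)\lesssim\delta^2$. Moreover, $\mathbb E\|\xi\|^{-1}<\infty$ because $d\ge2$. Independence now gives $\mathbb E\,\sigma_{\min}(\xi)^{-1}<\infty$.

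**The response shrinks comparably.** By dominated convergence, $(1+s)J$ extends continuously to $s\in[0,\infty]$. It is the identity at $s=0$, and equals $g\mapsto\mathbb E[\Pi(\xi)\langle g,\xi\rangle]$ at $s=\infty$.

For a unit tangent vector $g$, write $\xi=\chi g+\xi'$, with $\chi$ standard normal and independent of $\xi'$. Then

$$s\langle g,Jg\rangle=\mathbb E\big[\chi\,\langle g,\Pi(X+s\xi'+s\chi g)\rangle\big].$$

Nearest-point maps are monotone, so the inner product on the right is nondecreasing in $\chi$. It tends to $\pm\max_{\mathcal M}\langle g,\cdot\rangle\ne0$ as $\chi\to\pm\infty$. Its covariance with $\chi$ is therefore positive, and the same argument applies at $s=\infty$. Compactness gives, uniformly in $s$,

$$\langle g,Jg\rangle\gtrsim a\|g\|^2,\qquad\|Jg\|\lesssim a\|g\| . \tag{23}$$

**Descent.** The Stiefel manifold lies on a sphere centred at $0$, so $y$ and $y/a$ have the same nearest points. Thus $x_+$ is a nearest point to $X+\zeta$, where $\zeta=y/a-X$.

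We have $\min\{1,s^2\}/a\lesssim s$ and $\theta s=C\alpha$. Lemma 9(c) and (13) then yield

$$\mathbb E\zeta=-\frac\alpha aJ\operatorname{grad}F+O(\alpha\theta),\qquad\operatorname{Var}\zeta\lesssim v/k .$$

By (1), (2) and (23), there are $c,\alpha_0>0$ such that, for $\alpha\le\alpha_0$,

$$\mathbb EF(x_+)\le F(X)-c\alpha\|\operatorname{grad}F(X)\|^2+O(\alpha\theta^2+v/k).$$

Summing gives $\mathrm{Err}\lesssim S^{-1}+\nu^2S/k+\theta^2$. Take $S=\min\{\alpha_0T,\sqrt k/\nu\}$. ∎

### C.2 The square-root barrier

By Proposition 3(a), $b=0$. Apply Theorem 4 with $v=v_0$, so that $S\asymp\sqrt T/\nu$ and $\omega^2\lesssim1/(\nu^2T)$. Since $k\ge T\ge\nu^{-6}$, this gives $\mathrm{Err}\lesssim\nu/\sqrt T$.

For the lower bound, we show that at every stepsize $x_+$ is a nearest point to $X+\zeta$, where

$$\|\mathbb E\zeta\|\lesssim\theta,\qquad\operatorname{Var}\zeta\lesssim1/k . \tag{24}$$

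By (1), Lemma 11 then applies with $\delta\lesssim\theta+1/k\lesssim\theta$. It gives $\mathrm{Err}\gtrsim\nu/\sqrt T$.

For RLAvg, take $\zeta=P_X(y-X)$. Then (24) follows from $b=0$, Lemma 9(a) and (13).

For ProjAvg on the Grassmann manifold, we may assume $2p<N$, using the isometry $X\mapsto I-X$ if necessary. Invariance gives $\mathbb Ez^1=aX+a'(I-X)$ for scalars $a,a'$.

A singular value decomposition of the off-diagonal block splits $X-s\xi$ into a zero block and $p$ blocks of the form $\left(\begin{smallmatrix}1&c\\c&0\end{smallmatrix}\right)$. The top eigenvector of each has squared first coordinate at least $1/2$. Hence $\operatorname{tr}(Xz^1)\ge p/2$, and

$$a\ge\frac12,\qquad a'=\frac{p(1-a)}{N-p}\le\frac p{2(N-p)}<\frac12 .$$

Thus $a-a'\gtrsim1$, uniformly in $s$. Nearest projectors are unchanged by positive scaling and by adding multiples of $I$. We may therefore take

$$\zeta=\frac{y-a'I}{a-a'}-X=\frac{y-\mathbb Ez^1}{a-a'} .$$

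Again, (24) follows from Lemma 9(a) and (13). ∎

### C.3 Ellipsoids

Take $\Sigma$ diagonal with $\Sigma_{11}\ne\Sigma_{22}$. Choose $x_\star\in\mathcal M$ in the plane of the first two coordinates, on neither axis. Let every per-sample loss be $-c_0\langle\Sigma x_\star,x\rangle$, with $c_0>0$ small enough that clipping is inactive.

Then $Z=\{\pm x_\star\}$, and Assumption 2 holds by Proposition 3(b). In view of (7), it suffices to prove that $\mathrm{Err}\gtrsim1$ whenever $s\ge\sqrt{v_0}$.

Let $\mathcal K$ be the solid ellipsoid. On every affine tangent plane, $\Pi$ is the convex projection onto $\mathcal K$. As $s\to\infty$,

$$\Pi(x-s\xi)\to-\frac{\Sigma^{-1}\xi}{\sqrt{\xi^\top\Sigma^{-1}\xi}},$$

which is odd in $\xi$. Hence $\mathbb Ez^1$ extends continuously to $(x,s)\in\mathcal M\times(0,\infty]$, with value $0$ at $s=\infty$.

**The drift at $x_\star$ never vanishes.** Let $e$ be the unit tangent vector at $x_\star$ in the chosen plane, oriented so that $\langle x_\star,e\rangle<0$. At $s=\infty$, we have $\langle b(x_\star),e\rangle=-\langle x_\star,e\rangle>0$.

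For tangent $u$, set $\phi(u)=\frac12\operatorname{dist}(x_\star+u,\mathcal K)^2$ and $u'=u-2\langle u,e\rangle e$. Take $u=-s\xi$. Then $b(x_\star)=-\mathbb E\nabla\phi(u)$, and Gaussian integration by parts gives

$$\langle b(x_\star),e\rangle=s^{-2}\,\mathbb E\big[\langle u,e\rangle_+\,(\phi(u')-\phi(u))\big]. \tag{25}$$

We claim that $\phi(u)\le\phi(u')$ when $u_e:=\langle u,e\rangle\ge0$. The points of $\mathcal K$ are $\chi x_\star+q$, with $q$ tangent and $q^\top\Sigma q\le1-\chi^2$. Fix $\chi$ and the component of $q$ orthogonal to $e$. The coordinate $\langle q,e\rangle$ then ranges over a symmetric interval $[-l,l]$.

Put $c=(1-\chi)|\langle x_\star,e\rangle|\ge0$. Consider the squared distances from $x_\star+u$ and from $x_\star+u'$ to this segment. They differ only in their $e$-components, which satisfy

$$(|u_e-c|-l)_+^2\le(u_e+c-l)_+^2 .$$

Minimising over the segments proves the claim.

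Equality cannot hold for all $u$, since (25) would then vanish for every $s$, contradicting its limit at $s=\infty$. By continuity, the inequality is strict on an open set. Hence $\langle b(x_\star),e\rangle>0$ for every $s\in(0,\infty]$.

**The server leaves $Z$.** Let $w^\circ(x,s)$ be the mean of $w$ when all gradients are zero. The point $x_\star$ is not a nearest point to $w^\circ(x_\star,s)$, because their difference has tangent component $b(x_\star)\ne0$. We check that $-x_\star$ is not a nearest point either.

- For RLAvg, $w^\circ$ lies outside $\mathcal K$, on the tangent plane at $x_\star$. Exterior points that project to $-x_\star$ lie beyond the opposite tangent plane.
- For ProjAvg, oddness and monotonicity of the convex projection give
$$\langle\Pi(x_\star+u)+\Pi(x_\star-u),x_\star\rangle=\langle\Pi(u+x_\star)-\Pi(u-x_\star),x_\star\rangle\ge0 .$$
Hence $\langle w^\circ,x_\star\rangle\ge0$. So $-x_\star$ is no closer to $w^\circ$ than $x_\star$, which is not a nearest point.

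The same conclusions hold when starting from $-x_\star$. By compactness of $[\sqrt{v_0},\infty]$, there is $\delta>0$ such that, for all $s\ge\sqrt{v_0}$,

$$r(x)<\delta\ \text{ and }\ \|w-w^\circ(x,s)\|<\delta\quad\Longrightarrow\quad r(\Pi(w))\ge\delta .$$

Lemma 9(a) and (13) give $\mathbb E\|w-w^\circ\|^2\lesssim\theta^2+1/k$, which is at most $\delta^2/2$ for large $K$. By Markov's inequality, for every $t$,

$$\mathbb E\big[r(x_t)^2+r(x_{t+1})^2\big]\ge\delta^2/2 .$$

Summing over $t$ gives $\mathrm{Err}\gtrsim1$. ∎
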